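# A Rank-One Example in Which Robust Matrix Factorization with Nonconvex Penalties Keeps Its Random Initial Signs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The RMF-NP algorithm replaces the $\ell_1$-loss in robust matrix factorization by a concave penalty, and its limit points are known to be critical. We show that, from a random start of fixed scale, this guarantee cannot be strengthened to recovery even on clean data. The data is any $n\times n$ rank-one $\pm1$ matrix with a fixed fraction of entries observed at random. It is fitted at rank one with regularization $\lambda=o(n)$. For every log-sum penalty, with probability tending to one, all but a vanishing fraction of the coordinates keep their initial signs forever. Half of the entries thus have the wrong sign at every iteration. The start may be Gaussian with standard deviation below an explicit constant, or follow any symmetric law on nonzero values that is supported in $[-1,1]$ or on a finite set. With full observation and random-sign starts, the Geman and Laplace penalties fail in the same way. In contrast, with full observation, $\lambda>0$ and starts in $[-1/4,1/4]$, the $\ell_1$-loss recovers the matrix exactly.

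**Index Terms**—Robust matrix factorization, Nonconvex penalty, Majorization minimization, Random initialization

## I. INTRODUCTION

Matrix factorization is nonconvex, yet it is routinely solved by local search from a random point. For the square loss, this is supported by results that rule out spurious local minima [1].

When the data contain outliers, the $\ell_1$-loss is preferred, and the RMF-MM algorithm [2] minimizes it through convex surrogates. At rank one, its landscape is well understood. Josz and Lai [3] showed that a rank-one matrix without zero entries has no spurious local minima. Fattahi and Sojoudi [4] treated nonnegative factors with missing and corrupted entries. At higher rank, the geometry near the ground truth is studied in [5], [6].

Yao [7] proposed RMF-NP, which uses a concave loss such as the log-sum penalty (LSP), and proved that its limit points are critical. The conference version [8] starts it from Gaussian factors and reports better recovery than with the $\ell_1$-loss. It is natural to ask whether the guarantee can be improved to recovery from a random start, at least on easy data.

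Concave penalties are known to create local minima, which is why reweighting is usually started from an $\ell_1$ solution [9]. However, the existence of bad minima does not show that a random start finds them. The closest result of that stronger kind known to us is by Jin et al. [10]. They showed that randomly initialized EM fails on specially placed Gaussian mixtures with many components. We know of no such result for matrix factorization with a concave loss.

In this paper, we show that RMF-NP fails even on the fully observed all-ones matrix. Under the assumptions in Section III-A, most entries of its output are close to $\operatorname{sign}(u_i^0v_j^0)$, where $(u^0,v^0)$ is the starting point. This matrix does not depend on the data. Its normalized squared error tends to 2, twice that of the zero matrix. The result holds for every LSP, however close to the $\ell_1$-loss.

The reason is as follows. A random start is nearly symmetric under sign changes, and stays so for any fixed number of iterations. In a symmetric state, an entry equal to 1 is fitted by $z$ and $-z$ equally often, at average cost
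$$\psi(z)=\tfrac12\big[\phi(|1-z|)+\phi(1+z)\big].$$
For the $\ell_1$-loss, $\psi$ is constant on $[0,1]$. For a strictly concave $\phi$, it decreases there. The algorithm therefore learns the magnitudes before it learns the signs. Half of the entries are then nearly fitted, and they hold each coordinate in place because $\phi'(0)>\phi'(2)$.

Reducing large-system dynamics by symmetry is a standard mean-field idea [11], and the slow initial growth of correlation from a random start is familiar from phase retrieval [12]. The work here is to control the nonsmooth RMF-NP step for all time.

**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. $\operatorname{Sign}(t)$ is the subdifferential of $|t|$. "With high probability" means with probability tending to one as $n\to\infty$, and $o_P(a_n)$ denotes a quantity whose ratio to $a_n$ tends to zero in probability. A prime on a random variable denotes an independent copy, and $\mathbb E'$, $\Pr'$ integrate over that copy only.

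## II. REVIEW: RMF-NP ALGORITHM

At rank one, RMF-NP minimizes
$$H(u,v)=\sum_{i,j}W_{ij}\,\phi(|M_{ij}-u_iv_j|)+\frac\lambda2\big(\|u\|^2+\|v\|^2\big).\tag{1}$$
Here $W\in\{0,1\}^{n\times n}$ has no zero row or column, and $\phi$ is smooth, concave and strictly increasing with $\phi(0)=0$. The penalties named in [7] are LSP $\log(1+t/\theta)$, Geman $t/(\theta+t)$ and Laplace $1-e^{-t/\theta}$, where $\theta>0$.

At the iterate $(u,v)$, let $r_{ij}=|M_{ij}-u_iv_j|$ and $w_{ij}=W_{ij}\phi'(r_{ij})$. (The weights in [7] are printed as functions of the fitted entry. Majorization requires the residual, which we use.) For increments $(x,y)$, let $L_{ij}=u_iv_j+x_iv_j+u_iy_j$. The surrogate is
$$F(x,y)=\sum_{i,j}\Big[W_{ij}\phi(r_{ij})+w_{ij}\big(|M_{ij}-L_{ij}|-r_{ij}\big)+\frac{w_{ij}}2(x_i^2+y_j^2)\Big]+\frac\lambda2\big(\|u+x\|^2+\|v+y\|^2\big).\tag{2}$$

The next iterate is $(u+x,v+y)$, where $(x,y)$ is the exact minimizer of this strongly convex function. Each bracket in (2) is at least the new loss of its entry, and so is nonnegative. Also $F(0,0)=H(u,v)$. Hence $H\le H(u,v)$ on the whole segment to the next iterate.

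Let $\Lambda_i=\sum_jw_{ij}$. At the minimizer, there are $S_{ij}\in\operatorname{Sign}(M_{ij}-L_{ij})$ with
$$(\Lambda_i+\lambda)x_i=\sum_jw_{ij}S_{ij}v_j-\lambda u_i,\tag{3}$$
and the corresponding column equations hold with the same $S$. Taking $\phi(t)=t$ gives RMF-MM.

## III. PROPOSED EXAMPLE

Section III-A describes the instance. Section III-B constructs a symmetric recursion, whose limit is found in Section III-C. Section III-D relates it to RMF-NP, and Section III-E gives the main theorem. Throughout this section, $\phi$ is the LSP with an arbitrary fixed $\theta>0$. Proofs are in the Appendix.

### A. Data and Initialization

**Assumption 1.** $M=u^*v^{*\top}$ for deterministic $u^*,v^*\in\{\pm1\}^n$. The $W_{ij}$ are independent Bernoulli($p$) variables with $p\in(0,1]$ fixed, and $0\le\lambda=o(n)$.

This includes the choice $\lambda=10/n$ made in [8] for square matrices.

**Assumption 2.** The entries of $u^0,v^0$ are independent of each other and of $W$. Their common law $\mu$ is symmetric, does not depend on $n$, and has no atom at 0. Moreover, one of the following holds:

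(i) $\mu$ has finite support;

(ii) $\mu$ has finite moments of all orders, and $\mathbb E\,\phi(|1-XX'|)<\phi(1)$ for $X\sim\mu$.

Case (i) allows any scale. Case (ii) asks that the start has smaller expected loss than the zero matrix.

**Proposition III.1.** Condition (ii) holds for every symmetric law on $[-1,1]\setminus\{0\}$. It also holds for $\mathcal N(0,\sigma^2)$ whenever $0<9(2+\theta)\sigma^4<4$.

For example, $0<\sigma\le0.6$ suffices when $\theta=1$.

Multiplying $u_i$ by $u_i^*$ and $v_j$ by $v_j^*$ commutes with the algorithm and preserves $\mu$. We therefore take $M=\mathbf 1\mathbf 1^\top$ in the analysis, and write
$$a_i=\operatorname{sign}(u_i^0),\qquad b_j=\operatorname{sign}(v_j^0),\qquad h=\psi(1)=\phi(2)/2.$$

### B. Constructing the Symmetric Recursion

Let $T_0=|X|$ with $X\sim\mu$. We define $T_k$, a function of $T_0$, to model the magnitude of a coordinate after $k$ iterations. Given $T=T_k$, put $z=TT'$ and
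$$w_\pm(z)=\tfrac12\phi'(|1\mp z|),\qquad \omega=w_++w_-,\qquad \Lambda(t)=\mathbb E\,\omega(tT),\qquad \mathcal H_k=\mathbb E\,\psi(z).$$
For an increment $D$, also a function of $T_0$, put $L=z+DT'+TD'$.

**Proposition III.2.** Suppose $T>0$ and $\mathbb ET^2<\infty$. There exist $D$ and functions $S_\pm\in\operatorname{Sign}(1\mp L)$, symmetric in the two copies, such that almost surely
$$\Lambda(T)D=\mathbb E'[\omega\chi T'],\qquad\text{where }\ \omega\chi=w_+S_+-w_-S_-.\tag{4}$$
With $T_{k+1}=T+D$:

(a) $D(T+\theta D)\le1$ wherever $D>0$;

(b) $T_{k+1}>0$;

(c) $\mathcal H_{k+1}\le\mathcal H_k-\mathbb E[\Lambda(T)D^2]$.

By (a) and (b), $0<T_{k+1}\le T_k+\theta^{-1/2}$. The recursion is thus defined for all $k$, and it never changes a sign.

### C. Convergence of the Recursion

Positivity at each step does not prevent mass from drifting to zero over time. A few very large coordinates could keep pushing many small ones down. The next lemma excludes this.

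**Lemma III.3.** Under Assumption 2, $\sup_k\mathbb ET_k^2<\infty$, and there is $R<\infty$ such that $T_k\ge\min(T_0,1/R)$ almost surely for all $k$.

The recursion decreases a nonnegative rank-one objective whose loss $\psi$ has its only minimum at 1. As in [4], such a problem has no other positive stationary state.

**Proposition III.4.** Under Assumption 2, $T_k\to1$ in probability and $\mathcal H_k\to h$.

### D. From the Recursion to RMF-NP

Let $\bar u_i^k=a_iT_k(|u_i^0|)$ and $\bar v_j^k=b_jT_k(|v_j^0|)$.

**Proposition III.5.** Under Assumptions 1 and 2, for each fixed $k$,
$$\|u^k-\bar u^k\|^2+\|v^k-\bar v^k\|^2=o_P(n),\qquad H(u^k,v^k)=pn^2\mathcal H_k+o_P(n^2).$$

This covers only finitely many iterations. All later ones are handled by a deterministic statement. Call $W$ *$\epsilon$-regular* if:

- $\|W-p\mathbf 1\mathbf 1^\top\|\le\epsilon n$;
- every row has within $\epsilon n$ of $pn/2$ observations among the columns of each initial sign, and likewise for every column.

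**Proposition III.6.** For every sufficiently small $\delta>0$, the following holds for all sufficiently small $\epsilon>0$, uniformly in $n$ and $\lambda\ge0$. Let $W$ be $\epsilon$-regular. Let a row set $I$ and a column set $J$ each contain exactly $N\ge(1/2-\epsilon)n$ indices of each initial sign. Suppose that some iterate satisfies
$$H(u,v)\le pn^2(h+\epsilon),\qquad |u_i-a_i|\le\epsilon\ \ (i\in I),\qquad |v_j-b_j|\le\eps\ \ (j\in J).$$
Then, at this and every later iteration, there is $t>0$ such that
$$u_i=a_i\,t\,e^{\alpha_i},\quad v_j=b_j\,t^{-1}e^{\beta_j},\quad |\alpha_i|,|\beta_j|\le\delta\qquad(i\in I,\ j\in J).\tag{5}$$

### E. Failure of Recovery

We now state the main result for a general $M$.

**Theorem III.7.** Let $\phi$ be an LSP, and let Assumptions 1 and 2 hold. For every $\delta>0$ there is $K$, independent of $n$, such that with high probability the rank-one RMF-NP iterates satisfy all of the following.

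(a) At most $\delta n$ coordinates of $(u^k,v^k)$ ever change sign.

(b) For every $k\ge0$, at least $(1/2-\delta)n^2$ entries of $u^kv^{k\top}$ have the wrong sign, and $H(u^k,v^k)\ge(h-\delta)pn^2$.

(c) For every $k\ge K$, all but $\delta n^2$ entries satisfy $|u_i^kv_j^k-\operatorname{sign}(u_i^0v_j^0)|\le\delta$, and
$$\|u^kv^{k\top}-M\|_F^2\ge(2-\delta)\|M\|_F^2.$$

The ground truth has objective value $\lambda n=o(n^2)$. Hence RMF-NP does not achieve any constant approximation ratio from these starts.

## IV. COMPARISON WITH OTHER LOSSES

### A. Geman and Laplace Penalties

Section III uses the form of the LSP. For random-sign starts, the failure extends to a wider class.

**Theorem IV.1.** Let $\phi$ be $C^2$ on $[0,\infty)$ with $\phi(0)=0$, $\phi'>0$ and $\phi''<0$. Suppose that $\phi'(2)+\phi''(2)>0$ or $3\phi(1)>2\phi(2)$. Let Assumption 1 hold with $p=1$, and draw the start independently and uniformly from $\{\pm\sigma\}$ for any fixed $\sigma>0$. With high probability, no coordinate of the RMF-NP iterates ever changes sign.

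The first condition holds for all LSP and Geman penalties, and for Laplace with $\theta>1$. The second holds for Laplace with $\theta\le1$. All three penalties are therefore covered for every $\theta$.

### B. The $\ell_1$-Loss

**Proposition IV.2.** Let $\phi(t)=t$, and let Assumption 1 hold with $p=1$ and $\lambda>0$. Draw the start independently from a fixed symmetric law on $[-1/4,1/4]\setminus\{0\}$. With high probability, $u^kv^{k\top}\to M$.

For these inputs, with the same data, regularizer and start, RMF-MM recovers every entry. RMF-NP with any LSP gets half of the signs wrong.

## V. CONCLUSION

The critical-point guarantee of RMF-NP cannot be improved to recovery from a random start of fixed scale, even without noise or outliers. An arbitrarily slight log-sum concavity is enough to lose the recovery that the $\ell_1$-loss provides.

The results are asymptotic. They concern rank-one sign matrices, a fixed observed fraction and exact surrogate minimization. They do not cover spectral starts, $\ell_1$ warm starts, or starts that shrink with $n$. For Gaussian starts, we have proved failure only for the LSP under Assumption 2(ii).

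## REFERENCES

[1] R. Ge, C. Jin, and Y. Zheng, "No spurious local minima in nonconvex low rank problems: A unified geometric analysis," in *ICML*, 2017.

[2] Z. Lin, C. Xu, and H. Zha, "Robust matrix factorization by majorization minimization," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 40, 2018.

[3] C. Josz and L. Lai, "Nonsmooth rank-one matrix factorization landscape," arXiv:2211.14848, 2022.

[4] S. Fattahi and S. Sojoudi, "Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis," *Journal of Machine Learning Research*, vol. 21, 2020.

[5] J. Ma and S. Fattahi, "Can learning be explained by local optimality in robust low-rank matrix recovery?" arXiv:2302.10963, 2023.

[6] P. Gong, L. Lai, and J. Ma, "Certifying optimality in nonconvex robust PCA," arXiv:2601.21333, 2026.

[7] Q. Yao, "Efficient robust matrix factorization with nonconvex penalties," preprint, 2017.

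[8] Q. Yao and J. T. Kwok, "Scalable robust matrix factorization with nonconvex loss," in *NeurIPS*, 2018.

[9] E. Candès, M. Wakin, and S. Boyd, "Enhancing sparsity by reweighted $\ell_1$ minimization," *Journal of Fourier Analysis and Applications*, vol. 14, 2008.

[10] C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, and M. Jordan, "Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences," in *NIPS*, 2016.

[11] S. Mei, A. Montanari, and P.-M. Nguyen, "A mean field view of the landscape of two-layer neural networks," *PNAS*, vol. 115, 2018.

[12] Y. Chen, Y. Chi, J. Fan, and C. Ma, "Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval," *Mathematical Programming*, vol. 176, 2019.

## APPENDIX: PROOFS

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\phi,p,\mu$. Pointwise statements about the recursion hold almost surely. We write $\tilde T=T+D$ and call the independent copy a *partner*.

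### A. Proposition III.1

*Proof.* By symmetry, condition (ii) reads $\mathbb E\psi(z)<\psi(0)$ with $z=|XX'|$. We have
$$\psi(z)-\psi(0)=\frac12\log\frac{(\theta+|1-z|)(\theta+1+z)}{(1+\theta)^2}.$$
For $z\le1$, the numerator is $(1+\theta)^2-z^2$, which proves the first claim. For $z>1$, it exceeds this expression by $2(z^2-1)+2\theta(z-1)\le(2+\theta)z^4/4$. Using $\log t\le t-1$,
$$2(1+\theta)^2\big(\psi(z)-\psi(0)\big)\le-z^2+(2+\theta)z^4/4.$$
The Gaussian claim follows from $\mathbb Ez^2=\sigma^4$ and $\mathbb Ez^4=9\sigma^8$. ∎

### B. Proposition III.2

*Proof.* Direct calculation gives
$$\frac c{1+z}\le\omega\le\frac C{1+z},\qquad \kappa:=\frac{w_+-w_-}\omega=\frac{\min(z,1)}{\theta+\max(z,1)}\le\frac1{\theta+z}.\tag{6}$$
For any $S_\pm\in\operatorname{Sign}(1\mp L)$, we have $|\chi|\le1$ and
$$\chi\ge\kappa\ \text{ if }L<1,\qquad \chi\le\kappa\ \text{ if }L>-1,\qquad \chi=-1\ \text{ if }L>1.\tag{7}$$
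Note also that $L=T\tilde T'+DT'=\tilde TT'+TD'$.

On the Hilbert space with squared norm $\mathbb E[\Lambda(T)D^2]$, consider
$$\mathcal F(D)=\mathbb E\big[w_+|1-L|+w_-|1+L|\big]+\mathbb E[\Lambda(T)D^2].$$
It is strongly convex, and continuous by Cauchy–Schwarz. Let $D$ minimize it subject to $D\ge-T$. The convex chain rule gives $S_\pm$, which we may symmetrize, such that
$$\Lambda(T)D\ge\mathbb E'[\omega\chi T'],\quad\text{with equality where }D>-T.\tag{8}$$

Suppose $D>0$. Then $L\ge DT'>0$. If $T'>1/D$, then $\chi=-1$. Otherwise,
$$\chi T'\le\frac{T'}{\theta+TT'}\le\frac1{T+\theta D}.$$
By (8), $D$ is a weighted average of $\chi T'$. This proves (a).

Suppose $D=-T$, so that $L=TD'$. If $L<1$, then $\chi>0$. If $L\ge1$, then (a) gives $T\ge1/D'>T'$. In both cases $T+\chi T'>0$, which contradicts (8). This proves (b) and (4).

Finally, $\tilde T\tilde T'=L+DD'$ and $|DD'|\le(D^2+D'^2)/2$. Concavity of $\phi$ gives $\mathcal H_{k+1}-\mathcal H_k\le\mathcal F(D)-\mathcal F(0)$. By strong convexity, this is at most $-\mathbb E[\Lambda(T)D^2]$. ∎

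### C. Lemma III.3

*Proof.* All constants in this proof are independent of $k$.

**Step 1: bounded increments.** The function $\psi$ increases to infinity on $[1,\infty)$, and
$$\Pr(T>\rho)^2\,\psi(\rho^2)\le\mathcal H_0\qquad(\rho\ge1).\tag{9}$$
Thus $\Pr(T\le C)\ge1/2$, and (6) gives $c/(1+t)\le\Lambda(t)\le C$.

If $T\ge1$, then (4) and $\omega T'\le C/T$ bound $|D|$ by a constant. If $T<1$, then $-1<D\le\theta^{-1/2}$. Hence $|D|\le C$ always.

**Step 2: falling close to zero.** Fix $\eta\in(0,1/2]$. Suppose that $t=\tilde T<T$ and $t\le t_0$, where $t_0$ is small depending on $\eta$. By Step 1, $T\le C_0$ for a constant $C_0$. We claim that
$$T-t+\chi T'\ge\min(\kappa T',c)\quad\text{whenever }T'<(1-\eta)/t,\tag{10}$$
with $c$ independent of $\eta$.

If $L<1$, this follows from (7). Otherwise $TD'\ge1-tT'>\eta$, and Proposition III.2(a) gives $T'<1/D'<C_0/\eta$. For small $t_0$, it follows that $TD'\ge1/2$, and hence $T'<1/D'\le2C_0$. Using (a) again,
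$$T\ge\frac{1-tT'}{D'}\ge T'+\theta D'-4C_0^2t.$$
So $T-t-T'\ge\theta/(4C_0)$ for small $t_0$, which proves (10).

On the other hand, (4) says that
$$\mathbb E'[\omega(T-t+\chi T')]=0.\tag{11}$$

In case (i), every value of $T_k$ has probability at least the smallest atom of $\mu$. So the $T_k$ are uniformly bounded by (9). For small $t$, (10) then covers every partner and contradicts (11). Thus $\tilde T\ge\min(T,c)$, and case (i) is proved.

Now assume (ii). Since $\mathcal H_k\le\mathcal H_0<\psi(0)$ and $\psi$ is nonnegative and continuous, $\Pr(TT'\ge c)\ge c$. Together with (9), this gives a fixed compact interval in $(0,\infty)$ that contains $T$ with probability at least $c$. Call partners in this interval *central*.

In (11), the integrand is at least $cT$ for central partners. It is nonnegative for the other partners covered by (10), and at least $-C/T$ for the rest. Therefore
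$$T^2\le C_1\,{\Pr}'\big(T'\ge(1-\eta)/\tilde T\big)\quad\text{if }\tilde T<\min(T,t_0),\tag{12}$$
with $C_1$ independent of $\eta$.

**Step 3: the induction.** Put $c_0=1/(4C_1)$. We will choose a large integer $q\ge10$, then a large $R$, and prove that for all $k$,
$$\min(T_0,1/R)\le T_k\le\max(T_0,2R),\qquad \mathbb ET_k^q\le c_0R^{q-2}.\tag{13}$$
This implies the lemma, and it holds at $k=0$ for large $R$.

Below, constants are independent of $q$ and $R$. The notation $o(\cdot)$ refers to $R\to\infty$ with $q$ fixed, uniformly in $k$. By (9) and (12),
$$\tilde T<R^{-1/4}\quad\Longrightarrow\quad T=o(1).\tag{14}$$
Put $Y=\omega\chi z$. It is symmetric and bounded, and $\mathbb E'Y=\Lambda(T)TD$. Assume that (13) holds for $T=T_k$.

*Lower bound.* Suppose $\tilde T<\min(T,1/R)$. Apply (12) with $\eta=1/q$, and then Markov's inequality. Since $(1-1/q)^{-q}\le4$,
$$\tilde T^2\le4C_1\tilde T^q\,\mathbb ET^q\le(R\tilde T)^{q-2}\,\tilde T^2<\tilde T^2.$$
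This is a contradiction, so $\tilde T\ge\min(T,1/R)$.

*Upper bound.* Suppose $\tilde T>\max(T,2R)$. Then $D>0$ and $T>R$. Partners with $\tilde T'\ge1/R$ have $L>1$, and so $Y\le0$. They include the central ones, for which $Y\le-c$. The other partners have probability at most $\Pr(T_0<1/R)=o(1)$. Hence $\mathbb E'Y<0$, contradicting $D>0$.

**Step 4: the moment bound.** If $\mathbb ET^q\le c_0R^{q-2}/2$, the bound for $\tilde T$ follows from Minkowski's inequality and $|D|\le C$. Assume otherwise. We show that the moment decreases.

As a function of $\log z$, $\log\omega$ is Lipschitz with constant $\ell=\max(1,1/\theta)$. The same then holds for $\log\Lambda(t)$ as a function of $\log t$. Take $q>\ell+4$, and define
$$\gamma(t)=\frac{t^{q-2}}{\Lambda(t)},\qquad \Gamma=\frac{\gamma(R)}{R^2}\ge cR^{q-4},\qquad \mathcal L=\{T\ge\sqrt R\},\qquad G=\mathbb E[\gamma(T);\mathcal L].$$
The function $\gamma$ is increasing.

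By (6), $t^2\Lambda(t)\le CR^2\Lambda(R)$ for $t\le2R$. For such $t$, we get $\gamma(t)\ge c\,t^q\,\Gamma/R^{q-2}$. The events $T<\sqrt R$ and $T>2R$ contribute at most $R^{q/2}+\mathbb ET_0^q$ to $\mathbb ET^q$. Consequently,
$$G\ge c\,\Gamma.\tag{15}$$

On $\mathcal L$, we have $\tilde T^q-T^q=qT^{q-1}D(1+o(1))=q\gamma(T)(\mathbb E'Y+o(1))$. Outside $\mathcal L$, we have $\tilde T^q=o(\Gamma)$. Hence
$$\mathbb E\tilde T^q-\mathbb ET^q\le q\,\mathbb E[\gamma(T)Y;\mathcal L]+o(G).\tag{16}$$

Let $\mathcal S=\{T\ge1/R,\ \tilde T<R^{-1/4}\}$. We split the expectation on the right of (16) according to the partner.

*Partners outside $\mathcal S$.* Those with $T'<1/R$ have probability $o(1)$ by (13). The others have $\tilde T'\ge R^{-1/4}$. For them $L\ge\tilde T'(T-C)-C^2>1$, so $Y\le0$. By (14), they include the central partners, for which $Y\le-c$. The total contribution is at most $-cG$.

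*Partners in $\mathcal S$.* By (14), $L=T\tilde T'+o(1)$. By (7), $Y>0$ implies $L\le1$, and $Y<0$ implies $L\ge1$. Since $\log\gamma(t)$ is increasing and Lipschitz in $\log t$, both cases give
$$Y\gamma(T)\le Y\gamma(1/\tilde T')+o(1)\gamma(T).$$
Exchanging the two copies, the contribution is at most
$$\mathbb E\big[\gamma(1/\tilde T)\,Z;\ \mathcal S\big]+o(G),\qquad\text{where }Z=\mathbb E'[Y;\,T'\ge\sqrt R].\tag{17}$$

Where $\tilde T\ge1/(2\sqrt R)$, the integrand in (17) is at most $C(2\sqrt R)^{q-1}=o(\Gamma)$.

Elsewhere on $\mathcal S$, every partner with $T'<\sqrt R$ has $L=\tilde TT'+TD'\le1/2+o(1)$. For these partners $Y\ge\omega\kappa z\ge0$, and for central ones $Y\ge cT^2$. Therefore
$$Z\le\Lambda(T)TD-cT^2.$$
If $Z>0$, this forces $D\ge c_1T$ for a constant $c_1>0$. Then $1/\tilde T\le R/(1+c_1)$, and also $Z\le C\tilde T^2$. The Lipschitz bound on $\log\Lambda$ now gives
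$$\gamma(1/\tilde T)\,Z\le C(1+c_1)^{-(q-4-\ell)}\,\Gamma.$$

Combining the estimates,
$$\mathbb E\tilde T^q-\mathbb ET^q\le q\big[-cG+C(1+c_1)^{-(q-4-\ell)}\,\Gamma\big]+o(G).$$
By (15), this is negative once $q$, and then $R$, are large enough. This completes the induction. ∎

### D. Proposition III.4

*Proof.* By Lemma III.3, the laws of the $T_k$ are tight in $(0,\infty)$. Proposition III.2(c) and $\Lambda(t)\ge c/(1+t)$ then give $D\to0$ in probability as $k\to\infty$. Hence $L-z\to0$ and $\mathbb E'Y\to0$ in probability, where $Y=\omega\chi z$ as above. By boundedness and symmetry of $Y$,
$$\mathbb E\,\frac{Y(z-1)}{(1+T)(1+T')}=\mathbb E\Big[\frac{T-1}{T+1}\,\mathbb E'Y\Big]\longrightarrow0.$$

If $|L-z|<|z-1|$, then (7) gives $Y(z-1)\le-\omega\kappa z|z-1|$. Otherwise,
$$\frac{|z-1|}{(1+T)(1+T')}\le\min(1,|L-z|).$$
It follows that
$$\mathbb E\,\frac{\omega\kappa z|z-1|}{(1+T)(1+T')}\longrightarrow0.$$
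By tightness, $TT'\to1$ in probability. Since $T$ and $T'$ are positive, independent and identically distributed, $T\to1$ in probability. Finally, $\psi$ is Lipschitz and the second moments are bounded, so $\mathcal H_k\to\psi(1)$. ∎

### E. Proposition III.5

*Proof.* Here constants may depend on $k$. We prove the first claim by induction, together with the following bound: with high probability, $|u_i^k|\le C(1+|u_i^0|)$ for all $i$, and likewise for columns. Both are trivial at $k=0$. We drop the superscript $k$.

With high probability, $\sum_j|v_j|\le Cn$ and each row has at least $pn/2$ observations. In each row, at least $pn/4$ of these have $|v_j|\le4C/p$. Thus $\Lambda_i\ge cn/(1+|u_i|)$. By (3), $|x_i|\le C(1+|u_i|)$, which proves the bound at the next iteration.

Let $\bar x,\bar y$ be the increments of $\bar u,\bar v$. They are bounded by Step 1 in the proof of Lemma III.3. Let $\bar L_{ij}=\bar u_i\bar v_j+\bar x_i\bar v_j+\bar u_i\bar y_j$. Let $\bar S_{ij}$ be $S_+$ if $a_i=b_j$ and $S_-$ otherwise, evaluated at $(|u_i^0|,|v_j^0|)$. Then $\bar S_{ij}\in\operatorname{Sign}(1-\bar L_{ij})$. Define
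$$g_i=\sum_jw_{ij}(\bar x_i-\bar S_{ij}v_j).$$

First suppose that $(u,v)$ is replaced by $(\bar u,\bar v)$ in this sum, including in the weights. Given $u_i^0$, the terms are then independent with bounded variance, and they are centered by (4). The resulting vector has expected squared norm $O(n^2)$.

The replacement changes the weights by $o_P(n)$ in Frobenius norm, since $\phi'$ is Lipschitz. It changes $v$ by $o_P(\sqrt n)$. By Cauchy–Schwarz, $\|g\|=o_P(n^{3/2})$.

Let $\hat L_{ij}=u_iv_j+\bar x_iv_j+u_i\bar y_j$. By induction, $\sum_{i,j}|\hat L_{ij}-\bar L_{ij}|=o_P(n^2)$. Moreover,
$$|1-L_{ij}|\ge\bar S_{ij}(1-L_{ij}),\qquad |1-\hat L_{ij}|\le\bar S_{ij}(1-\hat L_{ij})+2|\hat L_{ij}-\bar L_{ij}|.$$
The regularizer in $F(\bar x,\bar y)$ is $o_P(n^2)$. Hence
$$0\ge F(x,y)-F(\bar x,\bar y)\ge\sum_i\Big[g_i(x_i-\bar x_i)+\frac{\Lambda_i}2(x_i-\bar x_i)^2\Big]+(\text{column terms})-o_P(n^2).$$

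Since $\|x-\bar x\|+\|y-\bar y\|\le C\sqrt n$ with high probability, the linear terms are $o_P(n^2)$. So $\sum_i\Lambda_i(x_i-\bar x_i)^2=o_P(n^2)$.

For fixed $\rho$, the rows with $|u_i^0|\le\rho$ therefore contribute $o_P(n)$ to $\|x-\bar x\|^2$. The other rows contribute at most $C\sum_i(1+|u_i^0|)^2\,\mathbf 1\{|u_i^0|>\rho\}$. Letting $n\to\infty$ and then $\rho\to\infty$ gives $\|x-\bar x\|^2=o_P(n)$. Columns are treated in the same way.

For the second claim, replacing $(u,v)$ by $(\bar u,\bar v)$ changes the loss by $o_P(n^2)$. The resulting sum has mean $pn^2\mathcal H_k$ and variance $O(n^3)$. The regularizer is $o_P(n^2)$. ∎

### F. Proposition III.6

*Proof.* Write $\langle\cdot\rangle$ for the average over $I$, $J$ or $I\times J$. At each iteration, define $t>0$ by
$$t^2-t^{-2}=Q:=\langle u_i^2\rangle-\langle v_j^2\rangle.$$
We prove (5) with this $t$ by induction. Initially $t=1+O(\epsilon)$, so it holds.

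For the induction step, exchange rows and columns if necessary so that $t\ge1$. Constants are independent of $n,t,\delta,\epsilon$. Put
$$A=\phi'(0),\qquad B=\phi'(2)<A,\qquad \pi_{ij}=a_ib_j.$$
We use two facts.

- Since $I$ and $J$ are balanced in sign, $\pi_{ij}$ times any function of one index averages to zero.
- In a sum $\sum W_{ij}f_ig_j$ with bounded $f,g$, replacing $W_{ij}$ by $p$ costs $O(\epsilon n^2)$.

**Step 1: most coordinates are near the center.** We have $A>B$, and $s\mapsto\phi(1+e^s)$ has derivative $B$ and positive second derivative at 0. Thus, for $\pi=\pm1$ and $|s|\le2\delta$,
$$\phi(|1-\pi e^s|)\ge h(1-\pi)-B\pi s+cs^2.\tag{18}$$
Sum this over the observed entries of $I\times J$, with $s=\alpha_i+\beta_j$. The objective is still at most $pn^2(h+\epsilon)$, so the two facts give
$$\langle(\alpha_i+\beta_j)^2\rangle\le C\epsilon,\qquad \lambda t^2\le C\epsilon n.$$

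The first bound controls the variances of $\alpha$ and $\beta$, and also $(\langle\alpha\rangle+\langle\beta\rangle)^2$. By the definition of $t$, the numbers $\langle e^{2\alpha_i}\rangle-1$ and $\langle e^{2\beta_j}\rangle-1$ have the same sign. Up to $O(\sqrt\epsilon)$, they equal $e^{2\langle\alpha\rangle}-1$ and $e^{-2\langle\alpha\rangle}-1$. So $\langle\alpha\rangle=O(\sqrt\epsilon)$, and
$$\langle\alpha_i^2\rangle+\langle\beta_j^2\rangle\le C\epsilon.\tag{19}$$

**Step 2: most increments are small.** On $I$ and $J$, let $\xi_i=x_i/u_i$ and $\zeta_j=y_j/v_j$. Then $L_{ij}=u_iv_j(1+\xi_i+\zeta_j)$.

Put $Y_{ij}=w_{ij}S_{ij}u_iv_j$. For the LSP, $|Y_{ij}|\le C$ for every entry, including those outside $I\times J$. Multiplying (3) by $u_i$ gives, for $i\in I$,
$$(\Lambda_i+\lambda)u_i^2\xi_i=\sum_{j\in J}Y_{ij}+O(\epsilon n).$$
Regularity and (19) give $\Lambda_i+\lambda=\nu n(1+O(|\alpha_i|+\sqrt\epsilon))$, where $\nu=p(A+B)/2$. Hence
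$$u_i^2\xi_i=\frac1{\nu n}\sum_{j\in J}Y_{ij}+O(|\alpha_i|+\sqrt\epsilon),\qquad v_j^2\zeta_j=\frac1{\nu n}\sum_{i\in I}Y_{ij}+O(|\beta_j|+\sqrt\epsilon).\tag{20}$$

Both right-hand sides are bounded. As $t\ge1$, we get $|\xi_i|\le C$. Also $|\zeta_j|\le C$. Indeed, if $|\zeta_j|$ exceeded a large constant, then $|L_{ij}|>1$ and $Y_{ij}=-w_{ij}|u_iv_j|\operatorname{sign}(\zeta_j)$ for all $i\in I$. The two sides of the column equation in (20) would have opposite signs.

Let $d_{ij}=\xi_i+\zeta_j$, and consider the bracket in (2) for an observed entry of $I\times J$. Up to $O(|\alpha_i|+|\beta_j|)$, its first two terms equal $A|d_{ij}|$ if $\pi_{ij}=1$, and are at least $2h+Bd_{ij}$ if $\pi_{ij}=-1$. Its last term is at least $c\xi_i^2$. Since $d_{ij}$ is bounded, the bracket is at least
$$h(1-\pi_{ij})-B\pi_{ij}d_{ij}+c(1+\pi_{ij})d_{ij}^2+c\xi_i^2-C(|\alpha_i|+|\beta_j|).$$
All other terms of $F$ are nonnegative, and $F(x,y)\le pn^2(h+\epsilon)$. Summing as before, and using $\zeta_j^2\le2d_{ij}^2+2\xi_i^2$, gives
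$$\langle\xi_i^2\rangle+\langle\zeta_j^2\rangle\le C\sqrt\epsilon.\tag{21}$$

**Step 3: every coordinate in $I$ and $J$ is pulled inward.** By (19) and (21), all but $C\epsilon^{1/4}n$ columns of $J$ satisfy $|\beta_j|,|\zeta_j|\le\epsilon^{1/8}$. Fix $i\in I$ and put $\rho_i=e^{\alpha_i}(1+\xi_i)$. For those of these columns with $\pi_{ij}=1$, we have $L_{ij}=\rho_i+O(\epsilon^{1/8})$.

If $\rho_i>e^{\delta/2}$, they all have $S_{ij}=-1$. Every column of $J$ with $\pi_{ij}=-1$ has $|Y_{ij}|\le W_{ij}(B+O(\delta))$. Therefore
$$\sum_{j\in J}Y_{ij}\le\frac{pn}2\big(B-A+O(\delta+\epsilon^{1/4})\big)\le-cn,$$
and (20) gives $\xi_i\le-c/t^2$. In the same way, $\rho_i<e^{-\delta/2}$ implies $\xi_i\ge c/t^2$. Since $|\alpha_i|\le\delta$, in all cases
$$\rho_i>0,\qquad |\log\rho_i|\le\delta-c\delta/t^2.\tag{22}$$
For columns, the inward increment is at least $ct^2\ge c/t^2$. So (22) also holds for $e^{\beta_j}(1+\zeta_j)$.

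**Step 4: the center moves more slowly.** The change in $Q$ is
$$\langle u_i^2\xi_i(2+\xi_i)\rangle-\langle v_j^2\zeta_j(2+\zeta_j)\rangle.$$
In its linear part, the sums of $Y_{ij}$ from (20) cancel because $|I|=|J|$. By (19)–(21), the whole change is $O(\epsilon^{1/4})$.

Since $Q=2\sinh(2\log t)$, the change in $\log t$ is $O(\epsilon^{1/4}/t^2)$. For small $\epsilon$, this is below the margin $c\delta/t^2$ in (22). Thus (5) holds at the next iteration. ∎

### G. Theorem III.7

*Proof.* Apply Proposition III.6 with a parameter $\delta_1$ much smaller than $\delta$, and with $\epsilon\le\delta_1$ small enough.

The matrix $W$ is $\epsilon$-regular with high probability. The counts follow from Hoeffding's inequality. The norm bound follows from $\mathbb E\operatorname{tr}((EE^\top)^2)=O(n^3)$ for $E=W-p\mathbf 1\mathbf 1^\top$.

By Proposition III.4, choose $K$ with $\Pr(|T_K-1|>\epsilon/2)<\epsilon/2$ and $\mathcal H_K<h+\epsilon/2$. By Proposition III.5 and the law of large numbers, iteration $K$ satisfies the hypotheses of Proposition III.6 with high probability. Thus (5) holds for all $k\ge K$.

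For each $k\le K$, we have $T_k>0$ almost surely. Proposition III.5 then shows that only $o_P(n)$ coordinates change sign up to iteration $K$. This proves (a). The sign claim in (b) follows, since $(1/2+o_P(1))n^2$ initial entries have the wrong sign.

For $k\ge K$, the entries in $I\times J$ equal $a_ib_j+O(\delta_1)$. Exactly half of them have $a_ib_j=-1$, which proves (c). By regularity, $(1/2+O(\epsilon))pn^2$ of these wrong entries are observed. So $H\ge(h-O(\delta_1))pn^2$ for $k\ge K$, and for smaller $k$ by monotonicity of $H$. ∎

### H. Theorem IV.1

*Proof.* The minimizer of (2) is unique. By permutation symmetry, the iterates are constant on the four classes formed by the rows and the columns of each initial sign. The step is therefore a map on $\mathbb R^4$. By strong convexity, it depends continuously on the state, the class proportions and $\lambda/n$.

Suppose first that the proportions are $1/2$ and $\lambda/n=0$. By symmetry, the four values are $\pm T$. The increment of $T$ minimizes
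$$w_+|1-T^2-2TD|+w_-|1+T^2+2TD|+\omega D^2,$$
with the weights evaluated at $z=T^2$. Strict concavity gives $\kappa=(w_+-w_-)/\omega>0$, and the solution is
$$T+D=\min\{(1+\kappa)T,\ (T+1/T)/2\}.$$
This continuous map increases every $T\in(0,1)$, and on $[1,\infty)$ it is Heron's iteration for $\sqrt1$. Hence $T_k>0$ and $T_k\to1$.

The actual proportions tend to $1/2$ in probability. Fix $\epsilon>0$. By continuity, there is $K$ such that, with high probability, no sign changes up to iteration $K$, the magnitudes at iteration $K$ are within $\epsilon$ of 1, and $H\le(h+\epsilon)n^2$. The polygonal path through the later iterates obeys the same bound on $H$. Along this path, the unweighted mean of the four losses is therefore at most $h+2\epsilon$.

Suppose $\phi'(2)+\phi''(2)>0$. Then (18) holds for a small $\delta$. Before any sign can change, the largest of the four values $\big|\log|u_iv_j|\big|$ must reach $\delta$. At that point, averaging (18) shows that the mean loss is at least $h+c\delta^2/4$.

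Suppose instead $3\phi(1)>2\phi(2)$. When a coordinate first vanishes, three of the four residuals are at least 1. The mean loss is then at least $3\phi(1)/4>h$.

In either case, a sign change is impossible when $\epsilon$ is small enough. ∎

### I. Proposition IV.2

*Proof.* Let $m_u,m_v$ be the means of $u,v$, and let $\varrho=n/(n+\lambda)$. With all $S_{ij}=1$, equation (3) gives the update
$$u^+=\varrho(u+m_v\mathbf 1),\qquad v^+=\varrho(v+m_u\mathbf 1).$$
This is the actual step whenever all old and new coordinates are at most $1/2$ in magnitude, because then $|L_{ij}|\le3/4$.

By the central limit theorem, with high probability the initial means are $o(1)$ and their sum is nonzero. After one step, the two means agree. Each further step multiplies their common value $m$ by $2\varrho\in(1,2]$, while the deviations from $m$ stay at most $1/4+o(1)$. So the formula remains valid up to the first iterate with $|m|\ge1/10$. At that iterate,
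$$H=n^2(1-m^2)+O(\lambda n)<n^2=H(0,0).$$

Since $\lambda>0$, the iterates are bounded. Their increments tend to zero by strong convexity of (2). Passing to the limit in (3), every limit point satisfies $\lambda u=Sv$ and $\lambda v=S^\top u$ for some $S_{ij}\in\operatorname{Sign}(1-u_iv_j)$. It is nonzero because its objective value is below $H(0,0)$.

Each $u_i$ thus minimizes the same strictly convex function $\sum_j|1-tv_j|+\lambda t^2/2$. So $u$ is constant, and likewise $v$. Summing the equations gives $|\sum_{i,j}S_{ij}|=\lambda n<n^2$. This is possible only if the common residual $1-u_iv_j$ is zero. Hence every limit point has $uv^\top=M$. ∎
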